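# One Checkpoint per Arm: A Short Regret Proof for Multi-Fidelity Bandits with Improving Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity bandits let a learner screen arms with cheap, biased feedback before paying for accurate feedback. Lu, Hong, Wang and Lin (2026) study a two-fidelity model in which the cheap source improves with use, and prove an instance-dependent regret bound for their algorithm TACC. We give a shorter, self-contained proof of that bound. The proof rests on one observation: the sequence of fidelities that an arm receives under TACC does not depend on the data. Each suboptimal arm therefore follows a fixed route, and it suffices to control its noise at one predetermined point of that route. The same argument gives a sharper bound with a deterministic right-hand side, which needs neither the stability assumption nor the cost condition of the original theorem.

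## 1 Introduction

In a stochastic multi-armed bandit, a learner samples uncertain alternatives while trying to spend little on the inferior ones (Auer et al., 2002). When accurate samples are expensive, a biased proxy can do part of this work. Kandasamy et al. (2016) formalized this as the multi-fidelity bandit, with a fixed bound on the bias of each proxy.

Lu et al. (2026) let the bias bound shrink as the proxy is queried. Their Threshold-Based Adaptive Continuation Companion (TACC) may postpone the switch to high fidelity by a bounded number of cheap queries. Their main theorem shows that two classes of arms avoid the logarithmic high-fidelity cost. One of these classes is defined by the realized run. The proof passes through a uniform two-sided confidence lemma, a selection condition for each fidelity, and a pathwise bound on low-fidelity queries.

We show that the fidelity rule can be dealt with before any randomness is considered. The data decide how many times an arm is queried, but the fidelity of its $j$-th query is fixed in advance. This reduces the theorem to the textbook argument for a single-fidelity index policy.

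**Contributions.**

1. In Section 5, we state the regret theorem of Lu et al. with its original constants and arm classes. Appendix B proves it in three short steps, using only Markov's inequality and a union bound.
2. In the same section, we record what the proof gives at no extra cost: a deterministic bound under fewer assumptions.
3. In Appendix C, we show that the value $\rho=2$, which suffices for the confidence constant left unspecified in the original paper, cannot be lowered in general. The main proof does not depend on this.

## 2 Related Work

**Multi-fidelity bandits.** The minimum of fidelity-specific upper bounds, the switching threshold $\gamma$, and the classification of arms by comparing a low-fidelity gap with $2\gamma$ come from MF-UCB (Kandasamy et al., 2016). Wang et al. (2023) treat best-arm identification and a different notion of regret. The model, algorithm, assumptions and theorem considered here are due to Lu et al. (2026). Theirs is the only earlier proof of the theorem that we know.

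**Short analyses of optimistic policies.** Comparing the index of a suboptimal arm with the optimal mean is classical (Auer et al., 2002; Audibert et al., 2009). We borrow the form of the argument in Lattimore and Szepesvári (2020, proof of Theorem 7.1), which controls the optimal arm at every sample size and a suboptimal arm at only one. Krishnamurthy (2025) gives a common template for several single-fidelity optimistic policies. What we add is the fixed route, which lets one application of this argument cover both fidelities and all arm classes.

## 3 Problem Setup

There are $K$ arms and two fidelities, $L$ and $H$, with costs $0<\lambda^{(L)}<\lambda^{(H)}$. The $i$-th query of arm $k$ at the respective fidelity returns

$$
Y^{(L)}_{k,i}=\mu_k^{(L)}(i)+\xi^{(L)}_{k,i},
\qquad
Y^{(H)}_{k,i}=\mu_k^{(H)}+\xi^{(H)}_{k,i}.
$$

The means are deterministic. The noise is $1$-sub-Gaussian in the usual sequential sense: for each $k$, $m$, $i$ and real $\theta$,

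$$
\mathbb E\left[e^{\theta\xi^{(m)}_{k,i}}\,\middle|\,\xi^{(m)}_{k,1},\dots,\xi^{(m)}_{k,i-1}\right]\le e^{\theta^2/2}.
$$

This includes independent $1$-sub-Gaussian noise. We write $\bar Y_k^{(m)}(n)$, $\bar\xi_k^{(m)}(n)$ and $\bar\mu_k^{(L)}(n)$ for the averages of the first $n$ terms.

Fix an arm $k^\star$ with the largest high-fidelity mean $\mu^\star$, and put $\Delta_k:=\mu^\star-\mu_k^{(H)}$. Round $t$ queries arm $I_t$ at fidelity $m_t$ and brings the total cost to $C_t$. For a budget $\Lambda>0$, the regret is

$$
R(\Lambda):=\sum_{t:\,C_t\le\Lambda}\lambda^{(m_t)}\Delta_{I_t}.
$$

At most $T:=\lceil\Lambda/\lambda^{(L)}\rceil$ queries fit in the budget. An arm is *suboptimal* if $\Delta_k>0$. The other arms incur no regret and are omitted from the bounds below.

**Assumption 3.1 (Mismatch certificate).** The learner knows nondecreasing functions $U_k$ such that $\sum_{i=1}^n|\mu_k^{(L)}(i)-\mu_k^{(H)}|\le U_k(n)$ for all $k$ and $n$.

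Let $B_k(n):=\sup_{s\ge n}U_k(s)/s$, which is taken to be finite so that the algorithm is defined. For every arm, including $k^\star$, define the effective gaps

$$
\Delta_k^{(L)}(n):=\mu^\star-\bar\mu_k^{(L)}(n)-B_k(n),
\qquad
\Delta_k^{(H)}(n):=\Delta_k .
$$

Assumption 3.1 gives $\mu^\star-\bar\mu^{(L)}_{k^\star}(n)\le U_{k^\star}(n)/n\le B_{k^\star}(n)$. Hence

$$
\Delta_{k^\star}^{(m)}(n)\le 0\qquad\text{for } m\in\{L,H\},\ n\ge1. \tag{1}
$$

## 4 Algorithm

We recall TACC. Its parameters are a confidence level $\delta\in(0,1)$, a confidence constant $\rho>0$, a threshold $\gamma>0$, a continuation parameter $\eta\in(0,1)$, and an integer cap $S_0\ge0$.

### 4.1 Confidence bounds

Set

$$
\ell:=\rho\log\frac{2KT}{\delta},
\qquad
G(n):=\sqrt{\ell/n},
\qquad
N_\gamma:=\min\{n\ge1:G(n)<\gamma\}.
$$

The upper bounds computed from $n$ samples are

$$
u_k^{(L)}(n):=\bar Y_k^{(L)}(n)+G(n)+B_k(n),
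\qquad
u_k^{(H)}(n):=\bar Y_k^{(H)}(n)+G(n).
$$

Both can be written as

$$
u_k^{(m)}(n)=\mu^\star-\Delta_k^{(m)}(n)+\bar\xi_k^{(m)}(n)+G(n). \tag{2}
$$

Lu et al. give no numerical value for $\rho$. They take it large enough that the event

$$
\mathcal U:=\left\{|\bar\xi_k^{(m)}(n)|\le G(n)\text{ for all }k,\ m\text{ and }n\le T\right\}
$$

has probability at least $1-\delta$. Our proof covers every such choice. It also covers every $\rho\ge2$ with no hypothesis on $\mathcal U$.

### 4.2 Arm and fidelity selection

Let $N_k^{(m)}$ be the current number of queries of arm $k$ at fidelity $m$.

**Algorithm 1 (TACC; Lu et al., 2026).** Sample every arm once at both fidelities, and set all counters $A_k$ to zero. While the total cost is at most $\Lambda$, repeat the following.

1. Select an arm $k$ that maximizes $\mathrm{UCB}_k:=\min_{m\in\{L,H\}}u_k^{(m)}(N_k^{(m)})$, breaking ties arbitrarily.
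2. With $n=N_k^{(L)}$, choose the fidelity:
   - If $G(n)\ge\gamma$, choose $L$.
   - Otherwise, if $B_k(n)-B_k(n+s)\ge2\eta\gamma$ for some integer $1\le s\le S_0-A_k$, choose $L$ and increase $A_k$ by one.
   - Otherwise, choose $H$.
3. Stop if this query would exceed the budget. Otherwise make the query.

## 5 Theoretical Result

### 5.1 Main result

For a suboptimal arm $k$, let $\tau_k:=\inf\{n\ge1:\Delta_k^{(L)}(n)\ge2\gamma\}$, with $\inf\emptyset=\infty$. Lu et al. divide the suboptimal arms into

$$
\mathcal A_\gamma:=\{k:\tau_k\le N_\gamma\},\qquad
\mathcal C_\gamma:=\{k:N_\gamma<\tau_k\le N_\gamma+S_0\},\qquad
\mathcal B_\gamma:=\{k:\tau_k>N_\gamma+S_0\}.
$$

An arm of $\mathcal C_\gamma$ is *detected* if its low-fidelity count reaches $\tau_k$ during the run, and it receives no high-fidelity query while that count lies in $[N_\gamma,\tau_k)$. The detected arms form a random set $\mathcal C_\gamma^{\mathrm d}$. Put $\mathcal H_\gamma:=\mathcal B_\gamma\cup(\mathcal C_\gamma\setminus\mathcal C_\gamma^{\mathrm d})$.

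**Assumption 5.1 (Certificate stability).** Every suboptimal arm $k$ satisfies $\Delta_k^{(L)}(n)\ge2\gamma$ whenever $\tau_k\le n\le N_\gamma+S_0$.

**Theorem 5.2 (Lu et al., 2026, Theorem 5.3).** *Let Assumptions 3.1 and 5.1 hold, and let $\rho$ satisfy either $\rho\ge2$ or $\mathbb P(\mathcal U)\ge1-\delta$. With probability at least $1-\delta$, the regret of Algorithm 1 obeys*

$$
\begin{aligned}
R(\Lambda)\le{}&\sum_{k\in\mathcal A_\gamma}\Delta_k\left[\lambda^{(L)}(N_\gamma+1)+\lambda^{(H)}\right]
+\sum_{k\in\mathcal C_\gamma^{\mathrm d}}\Delta_k\left[\lambda^{(L)}(N_\gamma+S_0+1)+\lambda^{(H)}\right]\\
&+\sum_{k\in\mathcal H_\gamma}\Delta_k\left[\lambda^{(L)}(N_\gamma+S_0+1)+\lambda^{(H)}\left(1+\left\lceil\frac{4\ell}{\Delta_k^2}\right\rceil\right)\right].
\end{aligned}
\tag{3}
$$

The original statement also assumes $S_0\lambda^{(L)}\le\lambda^{(H)}$, which we do not need.

**Proof sketch.** The counts $(N_k^{(L)},N_k^{(H)})$ of arm $k$ move along a *route*

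$$
(1,1),\ (2,1),\ \dots,\ (s_k,1),\ (s_k,2),\ (s_k,3),\ \dots \tag{4}
$$

whose corner $s_k$ is deterministic. Call a point $(a,b)$ *blocking* for arm $k$ if

$$
\Delta_k^{(L)}(a)>2G(a)\qquad\text{or}\qquad\Delta_k^{(H)}(b)>2G(b). \tag{5}
$$

The first blocking point on the route is the *checkpoint* $(a_k,b_k)$. With high probability, no suboptimal arm passes its checkpoint. Each bracket in (3) is at least the cost of reaching some blocking point. Appendix B gives the complete proof.

**Corollary 5.3 (Deterministic regret bound).** *Under Assumption 3.1 alone, with $\rho$ as in Theorem 5.2, with probability at least $1-\delta$,*

$$
R(\Lambda)\le\sum_{k:\,\Delta_k>0}\Delta_k\left[\lambda^{(L)}a_k+\lambda^{(H)}b_k\right]. \tag{6}
$$

*If Assumption 5.1 also holds, the right-hand side of (6) is at most that of (3) in every run.*

**Remark 5.4 (Comparison with the original proof).** Both proofs are elementary and both use optimism. Lu et al. first establish confidence intervals for every arm, fidelity and sample size (their Lemma B.1), which amounts to $4KT$ one-sided inequalities. They then derive two selection conditions (Propositions B.2 and B.3), follow the run through the continuation window (Proposition B.4), and bound the regret class by class.

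Here, the route (4) and the single comparison (8) replace that chain. A suboptimal arm needs one inequality, at one fidelity and one sample size. The arm classes play no part in the probabilistic argument, and the formula of the continuation test is never used. Stability is invoked once, at $n=N_\gamma$ for arms in $\mathcal A_\gamma$.

## 6 Conclusion

TACC is an index policy in which every arm has a fixed schedule of query costs. Its regret bound follows from locating one checkpoint on each schedule and applying the standard optimism argument there.

**Limitations.** The route is fixed because the confidence radius depends on the budget and the sample count, and because $B_k$ is given in advance. The argument does not apply as written to a radius that grows with the round number, as in MF-UCB, or to a mismatch bound estimated from data.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
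| $T,\ \ell,\ G(n)$ | Bound on the number of queries; logarithmic factor; radius $\sqrt{\ell/n}$ |
| $\bar\xi_k^{(m)}(n),\ \Delta_k^{(m)}(n)$ | Average noise and effective gap after $n$ samples at fidelity $m$ |
| $N_\gamma$ | First count with $G(n)<\gamma$ |
| $\tau_k$ | First count with $\Delta_k^{(L)}(n)\ge2\gamma$ |
| $s_k$ | Low-fidelity count at which arm $k$ switches to high fidelity |
| $(a_k,b_k)$ | First point of the route (4) that satisfies (5) |

## Appendix B. Proof Details

**Proof of Theorem 5.2 and Corollary 5.3.**

*Step 1: each arm follows a fixed route.* The counter $A_k$ increases exactly at the low-fidelity queries made when $N_k^{(L)}\ge N_\gamma$. So at the start of each iteration, $A_k=\max\{N_k^{(L)}-N_\gamma,0\}$. The fidelity chosen for arm $k$ is therefore a deterministic function of $n=N_k^{(L)}$. It is $L$ for $n<N_\gamma$ and $H$ for $n=N_\gamma+S_0$. Let $s_k$ be the first $n$ at which it is $H$, so that

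$$
N_\gamma\le s_k\le N_\gamma+S_0 .
$$

A high-fidelity query leaves $n$ unchanged, so the switch is permanent. After initialization, the counts of arm $k$ thus advance along (4), one step per query.

*Step 2: no suboptimal arm passes its checkpoint.* Let $k$ be suboptimal and put $h_k:=1+\lfloor4\ell/\Delta_k^2\rfloor$. Then $\Delta_k>2G(h_k)$, so $(s_k,h_k)$ is blocking and the checkpoint $(a_k,b_k)$ exists. By (5), we can fix a deterministic pair $(f_k,n_k)\in\{(L,a_k),(H,b_k)\}$ with $\Delta_k^{(f_k)}(n_k)>2G(n_k)$. Let $\mathcal E$ be the event that

$$
\begin{aligned}
\bar\xi_{k^\star}^{(m)}(n)&\ge-G(n)&&\text{for both fidelities }m\text{ and all }n\le T,\\
\bar\xi_k^{(f_k)}(n_k)&\le G(n_k)&&\text{for all suboptimal }k\text{ with }n_k\le T.
\end{aligned}
\tag{7}
$$

For any one noise sequence, successive conditioning gives $\mathbb E\,e^{\theta n\bar\xi(n)}\le e^{n\theta^2/2}$. By Markov's inequality with $\theta=\pm G(n)$, each inequality in (7) fails with probability at most $e^{-nG(n)^2/2}=e^{-\ell/2}$. There are at most $2T+K-1\le2KT$ of them, so $\mathbb P(\mathcal E)\ge1-\delta$ if $\rho\ge2$. The same holds if $\mathbb P(\mathcal U)\ge1-\delta$, because $\mathcal U\subseteq\mathcal E$.

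Suppose that $\mathcal E$ holds and that an iteration starts with arm $k$ at its checkpoint. All counts are at most $T$, so (1), (2) and (7) give

$$
\mathrm{UCB}_k\ \le\ u_k^{(f_k)}(n_k)\ \le\ \mu^\star-\Delta_k^{(f_k)}(n_k)+2G(n_k)\ <\ \mu^\star\ \le\ \mathrm{UCB}_{k^\star}. \tag{8}
$$

Arm $k$ is not selected, and so it never passes its checkpoint. Its total cost, including initialization, is at most $\lambda^{(L)}a_k+\lambda^{(H)}b_k$. This proves (6).

*Step 3: locating the checkpoints.* Both coordinates are nondecreasing along the route, so any blocking point on it bounds $(a_k,b_k)$ coordinatewise. We name one such point for each class.

- For $k\in\mathcal A_\gamma$, take $(N_\gamma,1)$. It is on the route because $N_\gamma\le s_k$. It is blocking because Assumption 5.1 gives $\Delta_k^{(L)}(N_\gamma)\ge2\gamma>2G(N_\gamma)$.
- For $k\in\mathcal C_\gamma^{\mathrm d}$, take $(\tau_k,1)$. It is on the route because the low-fidelity count reaches $\tau_k$, which forces $\tau_k\le s_k$. It is blocking because $\tau_k>N_\gamma$ gives $\Delta_k^{(L)}(\tau_k)\ge2\gamma>2G(\tau_k)$.
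- For $k\in\mathcal H_\gamma$, take the point $(s_k,h_k)$ from Step 2.

Since $s_k\le N_\gamma+S_0$ and $h_k\le1+\lceil4\ell/\Delta_k^2\rceil$, each term of (6) is at most the corresponding term of (3). $\square$

## Appendix C. A complementary result on the confidence constant

Some condition on $\rho$ is necessary in Theorem 5.2, whichever proof is used.

**Proposition C.1 (The constant 2 cannot be lowered).** *There is an instance satisfying Assumptions 3.1 and 5.1 and $S_0\lambda^{(L)}\le\lambda^{(H)}$ with the following property. For every $\rho\in(0,2)$, there are $\delta$ and $\Lambda$ for which (3) fails with probability greater than $\delta$.*

*Proof.* Take two arms with means $1$ and $0$, the same at both fidelities, and let $U_k\equiv0$. The high-fidelity noise of arm 1 is independent standard Gaussian, and all other noise is zero. Set $\lambda^{(L)}=1$, $\lambda^{(H)}=2$ and $\gamma=S_0=1$.

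Since $\Delta_2^{(L)}\equiv1<2\gamma$, Assumption 5.1 holds vacuously and $\mathcal H_\gamma=\{2\}$. As $N_\gamma\le\ell+1$, the right-hand side of (3) is at most $9\ell+7$. Put $\Lambda=\log^2(1/\delta)$ and let $\delta\to0$, so that $\ell=(\rho+o(1))\log(1/\delta)$.

Consider the event $\xi_{1,1}^{(H)}<-1-\sqrt\ell$. On it, arm 1 has a negative score after initialization, while the score of arm 2 is always positive. Arm 1 is therefore never selected again, and its total cost is $3$. The run spends more than $\Lambda-2$, so $R(\Lambda)>\Lambda-5>9\ell+7$ for small $\delta$.

By the Gaussian tail asymptotics, this event has probability $e^{-(1+o(1))\ell/2}=\delta^{\rho/2+o(1)}$. Since $\rho<2$, this exceeds $\delta$ for small $\delta$. $\square$
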